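# Affinity-Based Variance Reduction from a Single Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents with different goals can still profit from each other's samples. Zhang and Azizan (2026) show that their algorithm AffPCL improves on independent learning by a factor of $\max\{n^{-1},\delta\}$ for $n$ agents with heterogeneity $\delta$. Their proof analyzes three coupled learning modules separately and then tracks how errors pass between them. We give a short proof that needs no such tracking. After rescaling, the three modules form *one* strongly monotone linear recursion, and one completed square controls its noise at the solution. A single use of the textbook mean-square bound then gives the theorem, including its agent-specific form, with explicit constants. The argument covers both central updates of AffPCL at once and removes a conditioning factor from the rate of the second. A perturbation step handles estimated density ratios.

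## 1 Introduction

Personalized collaborative learning asks each agent to solve its own problem while borrowing data from the others. AffPCL (Zhang and Azizan, 2026) does this for stochastic linear systems with three simultaneous iterations: a personalized update, central decision learning (CDL), and central objective estimation (COE). Their main theorem bounds each agent's mean squared error (MSE) after $t$ rounds by
$$\widetilde O\big(\kappa^2t^{-1}\max\{n^{-1},\tilde\delta_{\rm env},\tilde\delta_{\rm obj}\}\big).\tag{1}$$
Here $\kappa$ is a condition number, and $\tilde\delta_{\rm env},\tilde\delta_{\rm obj}$ measure how much environments and objectives differ.

This paper reproves that theorem for the same algorithm. It makes three contributions.

1. **One recursion.** The central iterates do not enter the *mean* of the personalized update. All three iterations can therefore be stacked into one standard recursion, and the proof of (1) needs no separate convergence result for CDL or COE.
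2. **One variance computation.** We treat the bias correction and the importance correction together, as a sum of independent terms. This replaces the original chi-square and covariance estimates.
3. **The full statement.** Theorem 1 gives (1) and its agent-specific refinement for both versions of CDL. Theorem 2 allows estimated density ratios. Together they cover all four cases of the general theorem in Zhang and Azizan's Appendix G.1.

### 1.1 Related work

**Separate analyses of coupled modules.** The only earlier proof of (1) that we know is the original, whose Appendices D–G contain fourteen lemmas and seven corollaries. It derives descent and variance bounds for each module, and joins them in a Lyapunov function with weights computed recursively from the coupling constants. Shen and Chen (2022) study coupled sequences more generally. From Zhang and Azizan we keep the synchronized step sizes, the unbiasedness of the correction, and the bound $\rho\le n$ on the density ratio. Proposition 3 is also their argument, which we prove in full. In contrast to their proof, ours combines the modules before estimating anything.

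**Other personalized algorithms.** Labbi et al. (2026) propose PF-LSA, which mixes local and averaged updates and needs no density ratios. They bound its agent-averaged error through a decomposition into consensus and disagreement. That result concerns a different algorithm and does not imply (1).

**Classical tools.** Proposition 1 is the usual mean-square argument for stochastic approximation (Bach and Moulines, 2011; Bhandari et al., 2018). Stacking coupled linear iterations is familiar from gradient temporal-difference learning (Sutton et al., 2008). The weight in Proposition 2 is the balance heuristic of Veach and Guibas (1995), which Owen and Zhou (2000) combine with control variates. It also appears as a propensity score under covariate shift (Qiu et al., 2023). Our contribution is the reduction of AffPCL to these tools. The proofs below rely on none of the cited results.

### 1.2 Problem formulation

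In round $\tau$, agent $j\in[n]$ observes $s^j_\tau\sim\mu^j$, independently across agents and rounds. The agents share $d\times d$ feature matrices with $\|A(s)\|\le G_A$ and $\|\Phi(s)\|\le1$. Agent $j$ has objective $b^j(s)=\Phi(s)\theta^j_*$.

Let $\mu^0=\frac1n\sum_{j=1}^n\mu^j$, and write $\mathbb E^j$ for expectation under $\mu^j$. The means $\bar A^j=\mathbb E^jA$ and $\bar\Phi^j=\mathbb E^j\Phi$ have positive definite symmetric parts. Put $\bar b^j=\mathbb E^jb^j$ for $j\in[n]$ and $\bar b^0=\frac1n\sum_{j=1}^n\bar b^j$. The personalized and central solutions are defined by
$$\bar A^jx^j_*=\bar b^j\quad(j\in[n]),\qquad \bar A^0x^c_*=\bar\Phi^0\theta^c_*=\bar b^0.\tag{2}$$

**Algorithm.** Fix an agent $i$ and let $\rho=d\mu^i/d\mu^0$. For bounded vector-valued functions $g,h$, define
$$\Gamma_\tau(g,h)=g(s^i_\tau)-h(s^i_\tau)+\frac1n\sum_{j=1}^n\rho(s^j_\tau)h(s^j_\tau).$$
The local and central residuals are $g_\tau(s)=A(s)x^i_\tau-b^i(s)$ and $h_\tau(s)=A(s)x^c_\tau-\Phi(s)\theta^c_\tau$. From a deterministic starting point, AffPCL runs
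$$
\begin{aligned}
x^i_{\tau+1}&=x^i_\tau-\frac a{\lambda^i}\,\Gamma_\tau(g_\tau,h_\tau),\\
x^c_{\tau+1}&=x^c_\tau-\frac a{\lambda^c}\cdot\frac1n\sum_{j=1}^n\big(A(s^j_\tau)x^c_\tau-b^j(s^j_\tau)\big)&&\text{(CDL)},\\
\theta^c_{\tau+1}&=\theta^c_\tau-\frac a{\lambda^b}\cdot\frac1n\sum_{j=1}^n\big(\Phi(s^j_\tau)\theta^c_\tau-b^j(s^j_\tau)\big)&&\text{(COE)}.
\end{aligned}\tag{3}
$$
We call this *Variant I*. In *Variant II*, the $j$th summand of CDL is $h_\tau(s^j_\tau)$ instead.

**Constants.** The numbers $\lambda^i,\lambda^c,\lambda^b$ are any positive lower bounds on the eigenvalues of $\operatorname{sym}\bar A^i$, $\operatorname{sym}\bar A^0$, $\operatorname{sym}\bar\Phi^0$, respectively. As in Zhang and Azizan's Appendix D, $\lambda$ is the least eigenvalue among all $\operatorname{sym}\bar A^j$ and $\operatorname{sym}\bar\Phi^j$. The choice $\lambda^i=\lambda^c=\lambda^b=\lambda$ is admissible and gives a common step size.

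Let $G_x$ bound the norms of all $x^j_*$ and $x^c_*$, and let $G_b>0$ bound those of all $\theta^j_*$ and $\theta^c_*$. Set
$$\sigma=2\max\{G_AG_x,G_b\},\qquad\kappa=\sigma/\lambda,\qquad\kappa^i=\sigma/\lambda^i.$$

**Notation.** We write $g_*,h_*$ for the residuals at the solutions (2). Both are bounded in norm by $\sigma$. For a random vector, $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$. Total variation is $\|\mu-\mu'\|_{\rm TV}=\sup_E|\mu(E)-\mu'(E)|$. We drop $\tau$ when only one round is involved.

**Roadmap.** Sections 2–4 add one ingredient each, and Section 5 combines them. Section 6 treats extensions. Proofs are in the appendix.

## 2 Warm-up: A single linear recursion

Consider i.i.d. pairs $(M_\tau,\xi_\tau)$, a deterministic $z_0$, and
$$z_{\tau+1}=z_\tau-a(M_\tau z_\tau+\xi_\tau).\tag{4}$$

**Proposition 1.** *Suppose that for every $z$,*
$$\langle z,\mathbb EMz\rangle\ge\tfrac78\|z\|^2,\qquad\mathbb E\|Mz\|^2\le L^2\|z\|^2,\qquad\mathbb E\xi=0,\quad\mathbb E\|\xi\|^2\le V.$$
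*If $0<a\le1/(8L^2)$, then $\mathbb E\|z_\tau\|^2\le e^{-3a\tau/2}\|z_0\|^2+\frac43aV$ for all $\tau$.*

The constant $L$ restricts the step size but is absent from the error bound. A mean-zero coupling between coordinates affects only $L$, so it leaves the rate unchanged.

## 3 Introducing collaboration: A pooled variance bound

Let $w=\rho/n$. Since $\mu^i\le n\mu^0$, we may take $0\le w\le1$. If a uniformly chosen agent produces the sample $s$, then $w(s)$ is the probability that this agent is $i$.

**Proposition 2.** *For all bounded $g,h$,*
$$\mathbb E\,\Gamma(g,h)=\mathbb E^ig,\qquad\operatorname{Var}\Gamma(g,h)\le\mathbb E^i\big[w\|g\|^2+(1-w)\|g-h\|^2\big].$$
*Moreover, $\mathbb E^iw\le n^{-1}+\|\mu^i-\mu^0\|_{\rm TV}$.*

The agent thus keeps a fraction $w$ of its own noise. On the remaining fraction, it pays only for the mismatch between $g$ and the control variate $h$.

## 4 Introducing heterogeneity: Residual affinity

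We need the mismatch only at the solution, where Zhang and Azizan's heterogeneity scores control it.

**Definition 1 (Heterogeneity levels).** The following scores lie in $[0,1]$:
$$\delta_{\rm env}=\max_{j,k}\|\mu^j-\mu^k\|_{\rm TV},\qquad\delta_{\rm obj}=\max_{j,k}\frac{\|\theta^j_*-\theta^k_*\|}{2G_b},\qquad\delta^i_{\rm cen}=\max\Big\{\|\mu^i-\mu^0\|_{\rm TV},\frac{\|\bar b^i-\bar b^0\|}{2G_b}\Big\}.$$

**Definition 2 (Effective levels).** For each score $\delta$, put $\tilde\delta=\min\{1,\nu\delta\}$, where
$$\nu=\max_{j\in[n]}\ \max_{B\in\{A,\Phi\}}\big\|\mathbb E^j[(B^\top B)^{1/2}]\,(\bar B^j)^{-1}\big\|.$$

Section 6.3 explains why both feature maps must appear here. Since $\|(\bar B^j)^{-1}\|\le1/\lambda$, we have $\nu\le\max\{G_A,1\}/\lambda$. This is at most $\kappa$ under the normalization $\sigma\ge\max\{G_A,1\}$ implicit in the original analysis.

**Proposition 3.** *We have $\mathbb E^i\|g_*-h_*\|^2\le8\sigma^2\tilde\delta^i_{\rm cen}$ and $\delta^i_{\rm cen}\le\tilde\delta^i_{\rm cen}\le\tilde\delta_{\rm env}+\tilde\delta_{\rm obj}$.*

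## 5 Introducing central learning: Stacked iterates

Set $\gamma=1$ in Variant I and $\gamma=\lambda^b/4$ in Variant II. Define
$$z_\tau=\big(\lambda^i(x^i_\tau-x^i_*),\ \gamma\lambda^c(x^c_\tau-x^c_*),\ \lambda^b(\theta^c_\tau-\theta^c_*)\big),\qquad L^2=3\Big[\frac{G_A^2}{(\lambda^i)^2}+\frac{G_A^2}{(\gamma\lambda^c)^2}+\frac1{(\lambda^b)^2}\Big].$$

These scalings cancel the denominators of the step sizes, so (3) takes the form (4). By Proposition 2, the mean matrix is block diagonal in Variant I. Variant II has one off-diagonal block, which $\gamma$ makes small. Each central module adds at most $\sigma^2/n$ to the noise, and the target rate already allows this much. Proposition 1 then yields the main result.

**Theorem 1.** *Run either variant for $t\ge2$ rounds with $a=\ln t/t\le1/(8L^2)$. Then*
$$\mathbb E\|x^i_t-x^i_*\|^2\le(\kappa^i)^2\,\frac{\ln t}t\Big(\frac4n+12\,\tilde\delta^i_{\rm cen}\Big)+\frac{\|z_0\|^2}{(\lambda^i)^2\,t^{3/2}}.\tag{5}$$
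*In particular, with the common step size $\ln t/(\lambda t)$, every agent satisfies*
$$\mathbb E\|x^i_t-x^i_*\|^2=O\Big(\kappa^2\,\frac{\ln t}t\max\{n^{-1},\tilde\delta_{\rm env},\tilde\delta_{\rm obj}\}\Big).$$

For Variant I, the condition on $a$ matches the step-size conditions of the original proof up to a numerical factor. For Variant II, the original rate has the factor $\max\{1,\lambda^i/(\lambda^b\lambda^c)\}^2$ in front of $n^{-1}$. In (5) this factor is gone, and the product $\lambda^b\lambda^c$ enters the threshold on $t$ instead.

## 6 Discussion

### 6.1 Estimated density ratios

Suppose round $\tau$ uses an estimate $\hat\rho_\tau$ in place of $\rho$. Assume that the samples of that round are independent of the past, which includes $\hat\rho_0,\dots,\hat\rho_\tau$. Let $e_\tau=\mathbb E\int|\hat\rho_\tau-\rho|^2d\mu^0$.

**Theorem 2.** *Run either variant with $a=\ln t/t$. Suppose that, for constants $G_\rho,C_0$ and some $\omega_t\ge0$, we have $|\hat\rho_\tau-\rho|\le G_\rho$ throughout and*
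$$e_\tau\le\omega_t+C_0e^{-3a\tau/2}\qquad(t/10\le\tau<t).$$
*Then, as $t\to\infty$,*
$$\mathbb E\|x^i_t-x^i_*\|^2\le(\kappa^i)^2\Big[\frac{\ln t}t\Big(\frac6n+18\,\tilde\delta^i_{\rm cen}\Big)+12\,\omega_t\Big]+O(t^{-9/8}).$$

Zhang and Azizan assume an oracle with condition number $\kappa^\rho\ge1$. As used in their proof, it meets this hypothesis with
$$\omega_t=O\Big((\kappa^\rho)^2\,\frac{\ln t}t\max\{n^{-1},\tilde\delta^i_{\rm cen}\}\Big).$$
Theorem 2 then gives the rate of (5) multiplied by $(\kappa^\rho)^2$. This implies the last two cases of their general theorem, where the coefficients of $\tilde\delta^i_{\rm cen}$ and $n^{-1}$ are both at least $(\kappa^\rho)^2$.

### 6.2 Other step sizes

The original paper removes the logarithm by using diminishing steps and averaging the iterates. Our recursion gives this refinement too, even for the last iterate. It also allows a common step size computed from the matrices $\bar A^j$ alone.

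**Proposition 4.**

*(a) Take $a_\tau=4/(\tau+t_0+1)$ with $t_0\ge32L^2$. In either variant, both $x^i_t$ and the average of $x^i_0,\dots,x^i_t$ with weights proportional to $\tau+t_0$ have MSE $O\big((\kappa^i)^2t^{-1}\max\{n^{-1},\tilde\delta^i_{\rm cen}\}\big)$.*

*(b) In Variant I with $a=\ln t/t$, let $\lambda^b>0$ be arbitrary. The MSE is at most twice the first term of (5), plus $o(1/t)$.*

### 6.3 Scope of the constants

The main text of Zhang and Azizan defines $\nu$ through $A$ alone, and $G_x$ through the personalized solutions alone. Their "effective affinity" lemma nevertheless applies $\nu$ to $\Phi$ and uses $\|x^c_*\|\le G_x$. Their Appendix C.6 states the latter convention explicitly. We have defined the constants as their proof uses them, and any proof needs conventions of this kind.

**Proposition 5.** *Suppose $\Phi$ is omitted from the definition of $\nu$, or $x^c_*$ from that of $G_x$. Then there is no universal $C$ such that the MSE of every instance is eventually at most $C\kappa^2\frac{\ln t}t\max\{n^{-1},\tilde\delta_{\rm env},\tilde\delta_{\rm obj}\}$.*

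## 7 Conclusion and future directions

The rate of AffPCL is the standard rate of one linear recursion whose noise at the solution is at most $\sigma^2(3/n+9\tilde\delta^i_{\rm cen})$. Proposition 2 does not use linearity of the residuals, so nonlinear monotone systems are a natural next case. Markovian sampling is another, since the correction then loses its exact conditional unbiasedness.

## References

- F. Bach and E. Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *NeurIPS*, 2011.
- J. Bhandari, D. Russo, and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. *COLT*, 2018.
- S. Labbi, P. Mangold, and E. Moulines. Best of both worlds in federated LSA: Speedup when possible, personalization always. arXiv:2610.11555, 2026.
- A. Owen and Y. Zhou. Safe and effective importance sampling. *Journal of the American Statistical Association*, 95, 2000.
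- H. Qiu, E. Tchetgen Tchetgen, and E. Dobriban. Efficient and multiply robust risk estimation under general forms of dataset shift. arXiv:2306.16406, 2023.
- H. Shen and T. Chen. A single-timescale analysis for stochastic approximation with multiple coupled sequences. arXiv:2206.10414, 2022.
- R. Sutton, C. Szepesvári, and H. Maei. A convergent $O(n)$ temporal-difference algorithm for off-policy learning with linear function approximation. *NeurIPS*, 2008.
- E. Veach and L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.
- C. Zhang and N. Azizan. Personalized collaborative learning with affinity-based variance reduction. *ICLR*, 2026. arXiv:2510.16232.

# Appendix

**Organization.** Appendices A and B are the complete proof of Theorem 1. Appendix C proves the statements of Section 6.

## A Preliminary bounds

### A.1 Proof of Proposition 1

Let $u_\tau=\mathbb E\|z_\tau\|^2$. Expand the square in (4), using that $M_\tau$ is independent of the past and $\xi_\tau$ has conditional mean zero:
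$$u_{\tau+1}\le\big(1-\tfrac74a+2a^2L^2\big)u_\tau+2a^2V\le\big(1-\tfrac32a\big)u_\tau+2a^2V.\tag{6}$$
The hypotheses force $L\ge7/8$, so $a<1/6$. Iterating (6) and summing the geometric series gives the claim. ∎

### A.2 Proof of Proposition 2

By the definition of $w$, every bounded $f$ satisfies
$$\sum_{j=1}^n\mathbb E^j[wf]=\mathbb E^0[\rho f]=\mathbb E^if.$$
Write $\Gamma(g,h)=\sum_jY_j$, with independent summands
$$Y_j=\big(wh+\mathbf 1_{\{j=i\}}(g-h)\big)(s^j).$$
Taking $f=h$ gives $\sum_j\mathbb EY_j=\mathbb E^ih+\mathbb E^i(g-h)=\mathbb E^ig$. Taking $f=w\|h\|^2$ gives
$$
\begin{aligned}
\operatorname{Var}\Gamma(g,h)\le\sum_j\mathbb E\|Y_j\|^2&=\mathbb E^i\big[w\|h\|^2+2w\langle h,g-h\rangle+\|g-h\|^2\big]\\
&=\mathbb E^i\big[w\|g\|^2+(1-w)\|g-h\|^2\big].
\end{aligned}
$$
Finally, $0\le w\le1$ implies $\mathbb E^iw\le\mathbb E^0w+\|\mu^i-\mu^0\|_{\rm TV}$, and $\mathbb E^0w=1/n$. ∎

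### A.3 Proof of Proposition 3

Let $(B,G,y^i,y^c)$ be either $(A,G_A,x^i_*,x^c_*)$ or $(\Phi,1,\theta^i_*,\theta^c_*)$, and put $v=y^i-y^c$. Then $G\|y^c\|\le\sigma/2$ and $G\|v\|\le\sigma$. Since $\bar B^iy^i=\bar b^i$ and $\bar B^0y^c=\bar b^0$,
$$\|\bar B^iv\|=\|\bar b^i-\bar b^0+(\bar B^0-\bar B^i)y^c\|\le\big(2G_b+2G\|y^c\|\big)\delta^i_{\rm cen}\le2\sigma\delta^i_{\rm cen}.$$
The matrix $D=(B^\top B)^{1/2}$ satisfies $D^2\preceq GD$, so
$$\mathbb E^i\|Bv\|^2\le G\,v^\top(\mathbb E^iD)v\le G\|v\|\cdot\nu\|\bar B^iv\|\le2\sigma^2\nu\delta^i_{\rm cen}.$$
Also $\|Bv\|\le\sigma$, so $\mathbb E^i\|Bv\|^2\le2\sigma^2\tilde\delta^i_{\rm cen}$. The first claim follows from $g_*-h_*=A(x^i_*-x^c_*)-\Phi(\theta^i_*-\theta^c_*)$.

For the comparison of scores, the nuclear norm satisfies
$$\|\bar B^i\|_{\rm nuc}\le\mathbb E^i\operatorname{tr}D=\|\mathbb E^iD\|_{\rm nuc}\le\nu\|\bar B^i\|_{\rm nuc}.$$
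Hence $\nu\ge1$ and $\delta^i_{\rm cen}\le\tilde\delta^i_{\rm cen}$. Next, $\bar b^i-\bar b^j=\bar\Phi^i(\theta^i_*-\theta^j_*)+(\bar\Phi^i-\bar\Phi^j)\theta^j_*$ has norm at most $2G_b(\delta_{\rm obj}+\delta_{\rm env})$, and $\|\mu^i-\mu^j\|_{\rm TV}\le\delta_{\rm env}$. Averaging over $j$ gives $\delta^i_{\rm cen}\le\delta_{\rm env}+\delta_{\rm obj}$. The map $\delta\mapsto\min\{1,\nu\delta\}$ is nondecreasing and subadditive, which finishes the proof. ∎

## B Analysis of the stacked recursion

### Proof of Theorem 1

Write $z=(\lambda^ip,\gamma\lambda^cq,\lambda^br)$. Let $\hat A,\hat\Phi$ be the averages of $A(s^j),\Phi(s^j)$ over the agents. Put $\iota=0$ in Variant I and $\iota=1$ in Variant II. Since $\Gamma$ is linear in the pair $(g,h)$, the iteration (3) is exactly (4) with
$$Mz=\Big(A(s^i)p+\Gamma(0,Aq-\Phi r),\ \ \gamma(\hat Aq-\iota\hat\Phi r),\ \ \hat\Phi r\Big),\qquad\xi=\big(\Gamma(g_*,h_*),\ \gamma\xi^c,\ \xi^b\big).$$
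Here $\xi^c,\xi^b$ are the averages in CDL and COE, evaluated at $(x^c_*,\theta^c_*)$. Note that $\gamma\le1$, because $\lambda^b\le\|\bar\Phi^0\|\le1$. We check the hypotheses of Proposition 1.

*Monotonicity.* By Proposition 2, $\Gamma(0,\cdot)$ has mean zero. Therefore
$$
\begin{aligned}
\langle z,\mathbb EMz\rangle&=\lambda^ip^\top\bar A^ip+\gamma^2\lambda^cq^\top\bar A^0q+\lambda^br^\top\bar\Phi^0r-\iota\gamma^2\lambda^cq^\top\bar\Phi^0r\\
&\ge\|z\|^2-\tfrac14\|\gamma\lambda^cq\|\,\|\lambda^br\|\ \ge\ \tfrac78\|z\|^2.
\end{aligned}
$$

*Second moment.* By Proposition 2, $\mathbb E\|\Gamma(0,h)\|^2\le\mathbb E^i\|h\|^2$. So each of the three blocks of $Mz$ has root mean square at most $G_A\|p\|+G_A\|q\|+\|r\|$. Cauchy–Schwarz gives $\mathbb E\|Mz\|^2\le L^2\|z\|^2$.

*Noise.* By (2) and Proposition 2, $\mathbb E\xi=0$. Each of $\xi^c,\xi^b$ averages $n$ independent vectors of norm at most $\sigma$, so its variance is at most $\sigma^2/n$. Propositions 2 and 3 give
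$$\operatorname{Var}\Gamma(g_*,h_*)\le\sigma^2\,\mathbb E^iw+\mathbb E^i\|g_*-h_*\|^2\le\sigma^2\big(n^{-1}+9\tilde\delta^i_{\rm cen}\big).$$
We may thus take
$$V=\sigma^2\big(3n^{-1}+9\tilde\delta^i_{\rm cen}\big).\tag{7}$$

Proposition 1 with $a=\ln t/t$ now gives
$$(\lambda^i)^2\,\mathbb E\|x^i_t-x^i_*\|^2\le\mathbb E\|z_t\|^2\le t^{-3/2}\|z_0\|^2+\frac{4V\ln t}{3t},$$
which is (5). For the common step size, take $\lambda^i=\lambda^c=\lambda^b=\lambda$ and use $\tilde\delta^i_{\rm cen}\le\tilde\delta_{\rm env}+\tilde\delta_{\rm obj}$. ∎

## C Analysis of the extensions

Throughout, $u_\tau=\mathbb E\|z_\tau\|^2$ and $V$ is given by (7). Constants in remainder terms may depend on the instance, the starting point, $G_\rho$, $C_0$ and $t_0$, but not on $t$ or $\tau$.

### C.1 Proof of Theorem 2

Using $\hat\rho_\tau$ adds the term $P_\tau=\frac1n\sum_j(\hat\rho_\tau-\rho)(s^j_\tau)\,h_\tau(s^j_\tau)$ to the first block of the update direction. Put $\beta=1-\frac54a$. For large $t$, Young's inequality and (6) give
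$$
\begin{aligned}
u_{\tau+1}&\le\big(1+\tfrac a4\big)\big[(1-\tfrac32a)u_\tau+2a^2V\big]+\big(1+\tfrac4a\big)a^2\,\mathbb E\|P_\tau\|^2\\
&\le\beta u_\tau+\tfrac52a^2V+5a\,\mathbb E\|P_\tau\|^2.
\end{aligned}\tag{8}
$$

Let $y_\tau$ be the last two blocks of $z_\tau$. Then $N_\tau:=\sup_s\|h_\tau(s)-h_*(s)\|=O(\|y_\tau\|)$, and
$$\sup_s\|h_\tau(s)\|^2\le2\sigma^2+2N_\tau^2\le3\sigma^2+N_\tau^4/\sigma^2.$$
Apply Jensen's inequality to the average defining $P_\tau$, and condition on the past. This gives
$$\mathbb E\|P_\tau\|^2\le3\sigma^2e_\tau+G_\rho^2\sigma^{-2}\,\mathbb EN_\tau^4.\tag{9}$$

The central iterates do not involve $\hat\rho_\tau$. They satisfy $y_{\tau+1}=y_\tau-aF_\tau$ with $\|F_\tau\|=O(1+\|y_\tau\|)$. By the monotonicity bound of Appendix B with $p=0$, the conditional mean of $\langle y_\tau,F_\tau\rangle$ is at least $\frac78\|y_\tau\|^2$. Now use
$$\|y-aF\|^4\le\|y\|^4-4a\|y\|^2\langle y,F\rangle+8a^2\|y\|^2\|F\|^2+3a^4\|F\|^4.$$
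For a constant $C$ and small $a$, it yields
$$\mathbb E\|y_{\tau+1}\|^4\le\big(1-\tfrac72a+Ca^2\big)\mathbb E\|y_\tau\|^4+Ca^2\,\mathbb E\|y_\tau\|^2+Ca^4\le(1-2a)\,\mathbb E\|y_\tau\|^4+O(a^3).$$
The last step uses $Ca^2\|y\|^2\le a\|y\|^4+C^2a^3/4$. Hence $\mathbb EN_\tau^4=O(e^{-2a\tau}+a^2)$. Since $e_\tau\le G_\rho^2$ always, (9) becomes
$$\mathbb E\|P_\tau\|^2\le3\sigma^2\omega_t+O\big(\mathbf 1_{\{\tau<t/10\}}+e^{-3a\tau/2}+a^2\big).$$

Unroll (8). The weights $5a\beta^{t-1-\tau}$ sum to at most $4$. The three remainder terms contribute, in order,
$$O(\beta^{9t/10})=O(t^{-9/8}),\qquad O(at\,e^{-5at/4})=O(t^{-5/4}\ln t),\qquad O(a^2).$$
The initial error contributes at most $t^{-5/4}u_0$. Thus $u_t\le2aV+12\sigma^2\omega_t+O(t^{-9/8})$. Divide by $(\lambda^i)^2$. ∎

### C.2 Proof of Proposition 4

(a) Put $m=\tau+t_0+1$. Inequality (6) with $a=4/m$ gives
$$m^2u_{\tau+1}\le m(m-6)u_\tau+32V\le(m-1)^2u_\tau+32V.$$
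Telescoping yields $(\tau+t_0)^2u_\tau\le t_0^2u_0+32V\tau$, which proves the claim for the last iterate. Since $\sum_{\tau=0}^t(\tau+t_0)\ge t(t+1)/2$, the weighted average of the $u_\tau$ is at most $64V/t+O(t^{-2}\ln t)$. Jensen's inequality gives the claim for the averaged iterate.

(b) Let $r_\tau=\theta^c_\tau-\theta^c_*$. Apply Proposition 1 to COE alone, rescaled by the least eigenvalue of $\operatorname{sym}\bar\Phi^0$. For large $t$, this gives $\mathbb E\|r_\tau\|^2=O(e^{-\eta a\tau}+a)$ with a fixed $\eta\in(0,1]$.

Now stack only the first two blocks, and move $\Gamma_\tau(0,-\Phi r_\tau)$ into the noise. By Proposition 2, this term has conditional mean zero and second moment at most $\mathbb E\|r_\tau\|^2$. So (6) holds with $V$ replaced by $2V+2\mathbb E\|r_\tau\|^2$. After unrolling, the terms involving $r_\tau$ sum to $O(a^2te^{-\eta at}+a^2)=o(1/t)$. ∎

### C.3 Proof of Proposition 5

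Identify $\mathbb R^2$ with $\mathbb C$, and let complex numbers act as matrices by multiplication. Fix $0<\varepsilon\le1/10$ and an even $n\ge8$. On the states $\{\pm1,\pm\mathrm i\}$, give half of the agents each of the laws
$$\mu^\pm(s)=\tfrac14\big(1+2\langle s,m^\pm\rangle\big),\qquad m^\pm=\varepsilon^2\pm\mathrm i\varepsilon,$$
where the inner product is that of $\mathbb R^2$. These laws have means $m^\pm$, and $\delta_{\rm env}=\varepsilon$.

Both examples below have $\lambda=\varepsilon^2$ and $\operatorname{sym}\bar A^i=\lambda I$. Run Variant I with the common step size from $z_0=0$. Then $v_\tau=\lambda^2\,\mathbb E\|x^i_\tau-x^i_*\|^2$ satisfies exactly
$$v_{\tau+1}=(1-2a)v_\tau+a^2\,\mathbb E\|\Gamma_\tau(g_\tau,h_\tau)\|^2.$$
Appendix B and Proposition 1 give $\sup_\tau u_\tau=O(a)$. So the last expectation tends to $V_*=\operatorname{Var}\Gamma(g_*,h_*)$ as $t\to\infty$, uniformly in $\tau$. Consequently,
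$$\mathbb E\|x^i_t-x^i_*\|^2\sim\frac{V_*}{2\sigma^2}\,\kappa^2\,\frac{\ln t}t.$$

*Omitting $\Phi$ from $\nu$.* Take $A\equiv\varepsilon^2$, $\Phi(s)=s$ and $\theta^\pm_*=1\pm\mathrm i\varepsilon$. Then $\bar b^\pm=\pm\mathrm i(\varepsilon+\varepsilon^3)$, so $\bar b^0=0$ and $h_*=0$. Thus $V_*=(1+\varepsilon^2)(1-\varepsilon^2-\varepsilon^4)$, and the tight constants give $\sigma^2=4(1+\varepsilon^2)$. Hence $V_*/\sigma^2\ge1/5$. However, $A$ alone gives $\nu=1$, and $\delta_{\rm obj}\le\varepsilon$. The claimed factor would be $\max\{n^{-1},\varepsilon\}$, which can be arbitrarily small.

*Omitting $x^c_*$ from $G_x$.* Take $A(s)=s$, $\Phi\equiv1$ and $\theta^\pm_*=\varepsilon$. Then $|x^\pm_*|<1$, so the modified $\sigma$ is at most $2$. But $x^c_*=1/\varepsilon$ and $h_*(s)=s/\varepsilon-\varepsilon$. By independence, $V_*$ is at least the variance of the summand $Y_i=(g_*-h_*+wh_*)(s^i)$. Since $w\le2/n\le1/4$ and $|g_*|\le1+\varepsilon$,
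$$\sqrt{V_*}\ge\varepsilon^{-1}\sqrt{1-\varepsilon^2-\varepsilon^4}-(1+\varepsilon)-\tfrac14(\varepsilon^{-1}+\varepsilon)\ge\frac1{2\varepsilon}.$$
So $V_*/\sigma^2$ is unbounded as $\varepsilon\to0$, while the claimed factor is at most $1$. ∎
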